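# Kitchen Sequencing and the Limits of Labor-Right Protecting Dispatch in Meal Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the meal-delivery model of Weng and Yu, a rider supply that exceeds demand by a small fraction $\epsilon$ forces rider waiting plus extra customer delay to be of order $1/\epsilon$. Their kitchen cooks first come first served, and the offline orders that motivate their study are not part of their model. We add offline orders at a fixed positive rate, let the kitchen choose which order to start next, and forbid any increase in the mean wait of offline customers. Arrivals are Poisson, and cooking times are exponential with a common mean. For small $\epsilon$ and spare kitchen capacity $\delta$, we prove that the least possible sum, over all stationary nonanticipating policies, is of order $1+\min\{1/\epsilon,\delta/\epsilon^2\}$. It therefore stays bounded exactly when $\delta=O(\epsilon^2)$, whereas a first-come-first-served kitchen remains at order $1/\epsilon$ whatever data it shares. We also find the exact asymptotics of the optimal rider waiting time in two heavy-traffic regimes. In one of them the formula contains a squared logarithm with an explicit constant, attained by a parabolic dispatch threshold.

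## I. INTRODUCTION

### A. Background

Time that a rider spends waiting at a restaurant has to be made up on the road. Weng and Yu [1] therefore proposed to minimize this waiting subject to a limit on the extra delay of customers. They gave the best policy in a class of Poisson dispatch rules and showed how restaurant data can improve a policy. They also proved a dilemma for their rules without restaurant data. If orders arrive at rate $1$, riders are available at rate $1+\epsilon$, and customers are impatient, then rider waiting plus extra delay is at least a constant times $1/\epsilon$.

Their discussion singles out the restaurant's offline orders as valuable information. We show that these orders can do more than inform the platform. A kitchen that has offline orders can work on them while riders are late, and return to online orders when riders arrive. No cooking capacity is lost, and the offline queue absorbs fluctuations that would otherwise fall on riders or on finished meals. This paper determines how far that mechanism can improve the results of [1].

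### B. Related work

The pickup counter in [1] is a make-to-stock queue in which riders are the stock [2]. The logarithmic growth of safety stock in such systems is classical [3], and the use of advance demand information is studied in [4], [5]. In these papers demand is exogenous. Here the kitchen controls it.

The closest work is that of Özkan and Ward [6] on fork-join networks. Their shared server slows one job class to the pace of a parallel branch and gives the remaining capacity to another class, which they prove asymptotically optimal in diffusion scale. Our kitchen rule uses the same pacing idea. We also control the rider branch and charge for riders who arrive early. The waiting times we characterize can be far below diffusion scale. The uncontrolled two-branch system is the model of Flatto and Hahn [7].

For restaurants, Farahani, Dawande and Janakiraman [8] schedule online orders against walk-in customers under a quoted pickup time. Neria and coauthors [9], [10] develop computational methods for joint cooking and dispatch. To our knowledge, these works give no bounds on rider waiting of the kind proved here.

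Our proofs use standard tools: the Fuhrmann–Cooper decomposition for queues with vacations [11], Loynes's representation [12], reversibility [13], and exponential change of measure.

### C. Labor rights and offline customers

A kitchen could help riders simply by putting its offline customers last. That would only move the waiting to another group. We therefore require that the mean wait of offline customers be no larger than under first come first served (FCFS). Like the customer constraint in [1], this requirement concerns the mean only.

### D. Contributions

Throughout, the offline order rate $\alpha>0$ is fixed and $\epsilon$ is small.

- **The size of the dilemma.** Over all stationary nonanticipating policies, the least sum of rider waiting and extra delay is of order $1+\min\{1/\epsilon,\delta/\epsilon^2\}$ (Theorem 3). The improvement over [1] is unbounded when $\delta=o(\epsilon)$ and is at most a constant factor when $\delta\ge\epsilon$.
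- **An asymptotically optimal algorithm.** We give a joint sequencing and dispatch rule with a parabolic threshold. For impatient customers and a sufficiently busy kitchen, it meets a lower bound including the leading constant (Theorem 1).
- **An exact limiting trade-off.** If $\delta=o(\epsilon^2)$ and customer patience is fixed, the optimal rider waiting time has an explicit limit, at most $1/\alpha+1/(1+\alpha)$ (Theorem 2). Under FCFS it is of order $\epsilon^{-1}\ln(1/\epsilon)$.

## II. MODEL SETTING

### A. Model of a Meal-Delivery Process with Offline Orders

The system is driven by four independent Poisson clocks on the real line.

| Clock | Rate | Meaning |
|---|---|---|
| $A$ | $1$ | an online order arrives |
| $B$ | $\alpha$ | an offline order arrives |
| $S$ | $\mu$ | the order being cooked, if any, is finished |
| $R$ | $\Lambda$ | a rider is offered to the platform |

An accepted rider reaches the restaurant at once, and a refused offer is lost. Finished offline orders leave. Finished online orders and riders are paired in order of arrival at the counter. Put
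$$\lambda=1+\alpha,\qquad p=1/\lambda,\qquad \epsilon=\Lambda-1>0,\qquad \delta=\mu-\lambda>0.$$

Let $Q_0$ and $Q_1$ be the numbers of offline and online orders in the kitchen, including the one being cooked. Let $X$ be the number of waiting riders minus the number of waiting meals, so that $X=-Q_2$ in the notation of [1].

We write $x^\pm=\max(\pm x,0)$. Positive constants $c,C$ may change from line to line and depend only on $\alpha$ and on their subscripts. The relation $f\asymp g$ means $cg\le f\le Cg$.

### B. Information, Sequencing and Dispatch

A *policy* decides which offers to accept, and when and which order the kitchen starts. It may use the entire past and independent randomization, and it may leave the kitchen idle. It cannot interrupt an order or see the future of the clocks. We consider policies under which the system and the clocks are jointly stationary.

Every disclosure scheme and dispatch rule of [1] is included, since a dispatch rate below $\Lambda$ is obtained by thinning $R$.

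## III. LABOR-RIGHT PROTECTING PROBLEM AND ANALYSIS

### A. Problem Formulation

By stationarity, offers are accepted at rate $1$ and refused at rate $\epsilon$. By Little's law, the mean waits of riders, online customers and offline customers are $\mathbb E X^+$, $\mathbb E[Q_1+X^-]$ and $\mathbb E Q_0/\alpha$. Under FCFS both kinds of order spend mean time $1/\delta$ in the kitchen. Given a patience time $T^*>0$, our problem is
$$
\begin{aligned}
\text{minimize}\quad&\mathbb E X^+\\
\text{subject to}\quad&\mathbb E[Q_1+X^-]\le 1/\delta+T^*,\qquad \mathbb E Q_0\le\alpha/\delta .
\end{aligned}\tag{1}
$$
Its infimum is denoted $W^*(T^*)$. For $\alpha=0$, the objective and constraint are those of [1].

For $\alpha>0$, the online output of an FCFS kitchen is still Poisson of rate $1$, by Burke's theorem and thinning. The formulas of [1] therefore continue to hold. In particular, accepting offers while $X<d$ gives
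$$\mathbb E X^+\le d,\qquad \mathbb E X^-=\Lambda^{-d}/\epsilon. \tag{2}$$

Our results are stated in terms of
$$\Delta=\min\Big\{\frac1\epsilon,\frac{\delta}{\epsilon^2}\Big\},\qquad L=\ln\frac{\Delta}{T^*},\qquad \kappa=\frac{(2\sqrt\lambda-1)^2(4\sqrt\lambda+1)}{12\lambda^2}.$$

### B. Model Analysis

*1) Two quantities that sequencing cannot change.* Define
$$Y=Q_1-X,\qquad Z(t)=\sup_{u\le t}\,(A+B-S)(u,t].$$
The process $Y$ rises with each online order and falls with each accepted offer. The process $Z$ is the stationary M/M/1 queue, so
$$\mathbb P(Z=z)=\frac\delta\mu\Big(\frac\lambda\mu\Big)^z,\qquad \mathbb EZ=\frac\lambda\delta .$$
We always have $Q_0+Q_1\ge Z$, with equality if the kitchen never idles while it has work.

**Lemma 1.** *Every policy feasible for (1) satisfies $X^+\ge Y^-$, $\mathbb EX^-\le T^*$ and $\mathbb E(Y-Z)^+\le T^*$.*

*Proof.* The first claim follows from $Q_1\ge0$. Adding the constraints gives $\mathbb E[Q_0+Q_1-Z+X^-]\le T^*$. The variable inside is at least $X^-$, and hence nonnegative. It is also at least $Y-Z$, because $Y\le Q_1+X^-$. ∎

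So the platform should keep $Y$ in the interval $[0,Z]$. Leaving it downward makes riders wait, and leaving it upward delays customers.

*2) Waiting that remains inside the interval.* Let $\mathrm{Geo}(r)$ be the law $(1-r)r^k$ on $k\ge0$. Let $H$ be the sum of independent variables with laws $\mathrm{Geo}(p)$ and $\mathrm{Geo}(1/(1+\lambda))$. Then
$$\mathbb EH=\frac1\alpha+\frac1{1+\alpha}.$$

**Lemma 2.** *For every policy there is an integer random variable $\xi$, independent of $H$, such that the laws of $X$ and $\xi+H$ are within $C(\epsilon+\delta)$ in total variation.*

This is an approximate Fuhrmann–Cooper decomposition in which the offline orders are the vacations. Proofs not given in the text are in the appendix.

## IV. LABOR-RIGHT PROTECTING ALGORITHM

### A. The Algorithm and Its Guarantee

**Algorithm 1 (Sequencing with a parabolic threshold).** The inputs are a real number $m\ge1$, an integer $b\ge0$ and the bias of a coin.

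- Toss the coin to choose $\gamma\in\{p/2,\sqrt p\}$. With $z_0=(2\sqrt\lambda-1)m$, set
$$\phi(z)=\begin{cases}\dfrac{(z+m)^2}{4\lambda m}-m,&0\le z\le z_0,\\[2mm] \gamma\,(z-z_0),&z\ge z_0.\end{cases}$$
- The platform accepts an offer if and only if $Y>\phi(Z)$ or $X<-b$.
- A free kitchen starts an online order if it has one and $X>-b$. Otherwise it starts an offline order. If it has no offline order, it starts an online order whenever it has one.

Besides its own records, the platform needs only the kitchen queue length and the threshold signal of [1] with $M=b$. The coin balances the two kinds of customer. Both choices of $\gamma$ share a recurrent state, so an ergodic version is obtained by tossing a suitably biased coin again at each visit to it.

**Lemma 3.** *Let $0<\eta\le1/2$. Suppose that $\epsilon\le c_\eta$, $1/\epsilon\le m\le c_\eta/\delta$ and $b\le m$. Then Algorithm 1 has a stationary version, and the bias can be chosen so that $\mathbb EQ_1=1/\delta$ and $\mathbb EQ_0=\alpha/\delta$. Moreover,*
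$$\mathbb EX^+\le\mathbb E(H-b)^++C\epsilon+\Lambda\delta\big(\kappa m^2+C(b+1)m\big),\tag{3}$$
$$\mathbb P(X<-b)\le C_\eta\frac\delta\epsilon,\qquad \mathbb E(X+b)^-\le C_\eta\frac{\delta}{\epsilon^2}\,e^{-(1-\eta)\epsilon m}.\tag{4}$$

Thus the algorithm is feasible for (1) as soon as $\mathbb EX^-\le T^*$.

To see where the parabola comes from, put
$$v(\beta)=1-\beta+\lambda\beta^2 .$$
While offers are accepted and the kitchen is busy, $Y-\beta Z$ has drift close to $-\epsilon$ and variance rate close to $2v(\beta)$. It therefore climbs a height $mv(\beta)$ with probability roughly $e^{-\epsilon m}$. The parabola is the envelope of the lines $\beta z-mv(\beta)$.

### B. Optimality

**Theorem 1 (Impatient customers).** *Fix $\alpha>0$. If $\epsilon\to0$, $L\to\infty$ and $\delta L/\epsilon\to0$, then*
$$W^*(T^*)=(1+o(1))\Big(\frac1\alpha+\frac1{1+\alpha}+\kappa\,\frac{\delta L^2}{\epsilon^2}\Big).$$
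*Algorithm 1 with $b=0$ and a suitable $m\sim L/\epsilon$ attains this value.*

Riders must be stocked in advance only when $Z$ is of order $L/\epsilon$ or less. This happens a fraction of order $\delta L/\epsilon$ of the time, and the stock is then of order $L/\epsilon$. The product explains the squared logarithm.

Next, let $w$ be the piecewise linear function through the points
$$(t_b,w_b)=\big(\mathbb E(b-H)^+,\ \mathbb E(H-b)^+\big),\qquad b=0,1,2,\dots$$
Its successive slopes are $-\mathbb P(H>b)/\mathbb P(H\le b)$. Hence $w$ is convex and decreasing on $[0,\infty)$, with $w(0)=\mathbb EH$.

**Theorem 2 (Fixed patience).** *Fix $\alpha>0$ and $T^*>0$. If $\epsilon\to0$ and $\delta/\epsilon^2\to0$, then $W^*(T^*)\to w(T^*)$. The limit is attained by mixing versions of Algorithm 1 with $m=1/\epsilon$.*

## V. OBLIGATION OF DIFFERENT STAKEHOLDERS

We first record that data alone cannot give these gains. This is the usual logarithmic safety-stock law, stated for arbitrary dispatch rules.

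**Proposition 1.** *Let $\epsilon\le c$, and let the kitchen be FCFS and non-idling. Every feasible policy satisfies $\mathbb EX^++T^*\ge c/\epsilon$. If $\epsilon T^*\le c$, the least feasible value of $\mathbb EX^+$ is of order $\epsilon^{-1}\ln(1/(\epsilon T^*))$.*

With sequencing, the answer depends on the kitchen's load.

**Theorem 3 (Size of the dilemma).** *Fix $\alpha>0$. There are $\epsilon_0,L_0>0$ such that, for all $\epsilon\le\epsilon_0$ and all $\delta>0$,*
$$\inf_{T^*>0}\big(W^*(T^*)+T^*\big)\asymp1+\min\Big\{\frac1\epsilon,\frac\delta{\epsilon^2}\Big\}.\tag{5}$$
*If moreover $L\ge L_0$, then*
$$W^*(T^*)\asymp1+\min\Big\{\frac L\epsilon,\frac{\delta L^2}{\epsilon^2}\Big\}.\tag{6}$$

When $\delta\ge\epsilon$, no cooperation by the restaurant improves the order of the sum in (5). The remedy then lies with the platform, which must supply more riders.

When $\delta\ll\epsilon$, the restaurant can divide the sum by a factor of order $\min\{\epsilon/\delta,1/\epsilon\}$ without raising the mean wait of its offline customers. In this regime the kitchen time $1/\delta$ is itself long. Sequencing does not shorten it, but uses it to protect riders.

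## VI. NUMERICAL CASE

We evaluate the formulas for $\alpha=1$, where $\kappa\approx0.464$ and $\mathbb P(H=k)=2^{-k}-2\cdot3^{-k-1}$. The limit in Theorem 2 has the following first corners.

| $b$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| patience $t_b$ | $0$ | $1/3$ | $17/18$ | $187/108$ |
| rider waiting $w_b$ | $3/2$ | $5/6$ | $4/9$ | $25/108$ |

For $T^*=1/3$, the optimal dispatch algorithm of [1] gives a mean rider wait of about $474$ at $\Lambda=1.01$ and about $7000$ at $\Lambda=1.001$. With sequencing, the optimum tends to $5/6$ as $\Lambda\to1$, provided that $\delta=o(\epsilon^2)$. The last figure is a limit, not a bound at those two values of $\Lambda$.

## VII. CONCLUSIONS

With a fixed share of offline orders and a tight rider supply, the dilemma of [1] is unavoidable in order of magnitude when the kitchen has at least as much slack as the riders. A busier kitchen can reduce it by sequencing, and can keep it bounded exactly when $\delta=O(\epsilon^2)$.

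Our constants are not uniform as $\alpha\to0$, and we have found leading constants only in the regimes of Theorems 1 and 2. General cooking times and guarantees for individual offline customers remain open.

## APPENDIX

### A. Proof of Lemma 2

Split the law $\pi$ of $X$ as $\pi^{\rm on}+\pi^{\rm off}+\pi^{\rm idle}$ according to the kitchen's activity. By flow balance, the three masses are $1/\mu$, $\alpha/\mu$ and $\delta/\mu$. Let $\sigma$ be the shift $(\sigma\pi)_k=\pi_{k-1}$. Write $\approx$ for equality up to $C(\epsilon+\delta)$ in $\ell^1(\mathbb Z)$.

Let $\iota_k$ be the rate of offers refused while $X=k$, so that $\sum_k\iota_k=\epsilon$. Balancing the crossings between $k$ and $k+1$ gives $\Lambda\pi_k-\iota_k=\mu\pi^{\rm on}_{k+1}$. Thus $\pi^{\rm on}\approx p\sigma\pi$, and
$$(1-p\sigma)\pi\approx\pi^{\rm off}.$$

Let $\alpha\chi_k$ be the rate at which offline orders are started with $X=k$. Then $\chi$ is a probability law. While an offline order is cooked, $X$ changes only through accepted offers. Balance the entries to and exits from the event that an offline order is being cooked and $X=k$, counting each completion as an exit and each start as an entry. Since refusals have total rate $\epsilon$,
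$$(\mu+\Lambda)\pi^{\rm off}\approx\alpha\chi+\Lambda\sigma\pi^{\rm off}.$$
With $q=1/(1+\lambda)$, this gives $(1-q\sigma)\pi^{\rm off}\approx\alpha q\chi$.

Both operators have bounded inverses on $\ell^1$, and $\alpha q=(1-p)(1-q)$. Therefore
$$\pi\approx\frac{1-p}{1-p\sigma}\cdot\frac{1-q}{1-q\sigma}\,\chi .$$
The right side is the law of $\xi+H$ when $\xi$ has law $\chi$. ∎

### B. Proof of Lemma 3

We fix $\gamma$ until the last step. The kitchen is non-idling, so $Z=Q_0+Q_1$. The hypotheses give $\delta\le c_\eta\epsilon$. The function $\phi$ is continuous, with slopes in $[p/2,\sqrt p]$, and on this interval $3/4\le v\le2$.

*1) A maximal inequality.* Reverse time by setting $\hat Z(s)=Z(-s)$, $\hat A(s)=A(-s,0]$ and $\hat R(s)=R(-s,0]$. By reversibility, $\hat Z$ is an M/M/1 queue with rates $\lambda$ and $\mu$. Each of its downward jumps raises $\hat A$ independently with probability $p$, and $\hat R$ is an independent Poisson process.

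For $\beta\in[p/2,\sqrt p]$, put $\theta_\beta=(1-\eta/2)\epsilon/v(\beta)$, which lies in $[\epsilon/4,2\epsilon]$. We claim that for all real $x$,
$$\mathbb P\Big(\sup_{s\ge0}\{\beta\hat Z(s)+\hat A(s)-\hat R(s)\}\ge\beta z+x\ \Big|\ \hat Z(0)=z\Big)\le2e^{-\theta_\beta x}.\tag{7}$$

Write $\theta=\theta_\beta$ and $\beta'=p-\beta$. Then $\beta'\le\beta$ and $v(\beta')=v(\beta)$. Consider
$$\mathcal M=e^{\theta(\hat A-\hat R)}\big(e^{\theta\beta\hat Z}+e^{\theta\beta'\hat Z}\big).$$
When $\hat Z>0$, the generator multiplies the term with exponent $a\in\{\beta,\beta'\}$ by
$$
\begin{aligned}
&\lambda(e^{\theta a}-1)+\mu\big(pe^{\theta(1-a)}+(1-p)e^{-\theta a}-1\big)+\Lambda(e^{-\theta}-1)\\
&\qquad=\theta\big(-\epsilon+\theta v(a)+O(\delta+\epsilon^2)\big)=\theta\big(-\eta\epsilon/2+O(\delta+\epsilon^2)\big).
\end{aligned}
$$
When $\hat Z=0$, the drift of $\mathcal M$ is $e^{\theta(\hat A-\hat R)}$ times
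$$\lambda(e^{\theta\beta}+e^{\theta\beta'}-2)+2\Lambda(e^{-\theta}-1)=-\theta+O(\epsilon^2).$$
Both expressions are negative if $c_\eta$ is small. So $\mathcal M$ is a nonnegative supermartingale with $\mathcal M(0)\le2e^{\theta\beta z}$, and the maximal inequality gives (7).

*2) Stationarity.* Put $y_0=\lfloor\phi(0)\rfloor\ge-2m$. Since $X<-b$ implies $Y>b$, the set $\{Y\ge y_0\}$ is closed. Every state in it leads to the state with an empty kitchen and $Y=y_0$.

Start the chain at a negative time with $Z$ stationary and $Y=y_0$. A jump changes $Y-\phi(Z)$ by at most $1$, and all offers are accepted while $Y>\phi(Z)$. Looking back to the last exit from $\{Y\le\phi(Z)\}$ gives
$$Y(0)\le1+\sup_{s\ge0}\{\phi(\hat Z(s))+\hat A(s)-\hat R(s)\}.\tag{8}$$

Since $\phi(z)\le\sqrt p\,z$ and $|X|\le Z+|Y|$, (7) and (8) make the laws at time $0$ tight, uniformly in the starting time. Hence the state above is positive recurrent. We now take the stationary chain. It also satisfies (8), and so has finite moments.

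*3) Waiting meals.* For $z\le z_0$, let $\beta_z=(z+m)/(2\lambda m)$, which lies in $[p/2,\sqrt p]$. Then
$$\beta z-mv(\beta)=\phi(z)-\lambda m(\beta-\beta_z)^2 .$$
For $z\ge z_0$ we have $\phi(z)\le\sqrt p\,z-mv(\sqrt p)$. Thus there is a finite set $\mathcal B\subset[p/2,\sqrt p]$, depending only on $\alpha$ and $\eta$, such that for all $z\ge0$,
$$\phi(z)\le\max_{\beta\in\mathcal B}\{\beta z-(1-\eta/2)\,mv(\beta)\}.$$

Apply (7) and (8) with a union bound over $\mathcal B$, and use $\mathbb P(Z=z)\le\delta$. For integers $k\ge-1$,
$$
\begin{aligned}
\mathbb P(Y-Z\ge k)&\le\sum_{\beta\in\mathcal B}\sum_{z\ge0}2\delta\exp\big(-\theta_\beta\big[(1-\beta)z+k-1+(1-\eta/2)mv(\beta)\big]\big)\\
&\le C_\eta\frac\delta\epsilon\,e^{-(1-\eta)\epsilon m-\epsilon k/4}.
\end{aligned}\tag{9}
$$

Let $k\ge b$. All offers are accepted when $X<-k$. By level crossing, $\Lambda\mathbb P(X<-k)$ therefore equals the rate of online completions that find $X\le-k$.

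The process $X$ does not decrease while an order is being cooked, so each such order was started with $X\le-k\le-b$. The kitchen does this only when $Q_0=0$, and then $Y-Z=-X\ge k$. Orders are started only at points of $A$, $B$ or $S$, and each such point changes $Y-Z$ by at most $1$. Hence
$$\Lambda\,\mathbb P(X<-k)\le(\lambda+\mu)\,\mathbb P(Y-Z\ge k-1).$$
By (9), taking $k=b$ and summing over $k\ge b$ give the two bounds in (4).

*4) Waiting riders.* Let $V=\min\{Q_1,(X+b)^+\}$. Then $(X+b)^+=V+(b-Y)^+$, so
$$X^+\le(V-b)^++(b-Y)^+.\tag{10}$$

The process $V$ can rise only at an offer when $Y>b$, or at an online arrival when $Y<b$. Define a counting process $N$ as follows. While $Y>b$ it counts offers. While $Y\le b$ it counts online arrivals and the points of an auxiliary Poisson clock of rate $\epsilon$. It has constant intensity $\Lambda$ and no jumps in common with $S$. By Watanabe's characterization [14], $N$ and $S$ are independent Poisson processes.

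Let $V_n$ be the value of $V$ just after the $n$th point of $S$. If $V_n>0$, an online order is started, and its completion lowers $V$ by one. Thus
$$V_{n+1}\le(V_n-1)^++J_{n+1},$$
where $J_{n+1}$ counts the points of $N$ between the two points of $S$.

With equality, this is the recursion of an M/M/1 queue at departures, whose stationary law is $\mathrm{Geo}(\Lambda/\mu)$. Since $V_n=0$ infinitely often in the past, $V_n$ is at most the stationary solution. The number of points of $N$ since the last point of $S$ has law $\mathrm{Geo}(\Lambda/(\Lambda+\mu))$ and is independent of that solution. So $V$ is stochastically at most the sum of these two geometric variables. Their parameters are within $C\epsilon$ of those defining $H$, and therefore
$$\mathbb E(V-b)^+\le\mathbb E(H-b)^++C\epsilon .$$

Now let $j\le b$. An offer is accepted at $Y=j$ only if $\phi(Z)<j$. Level crossing gives $\mathbb P(Y=j-1)=\Lambda\mathbb P(Y=j,\phi(Z)<j)$. It follows that $\mathbb P(Y<k)\le\Lambda\mathbb P(\phi(Z)<k)$ for $k\le b$. Summing over such $k$,
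$$\mathbb E(b-Y)^+\le\Lambda\frac\delta\lambda\sum_{z\ge0}\big(b+1-\phi(z)\big)^+\le\Lambda\delta\big(\kappa m^2+C(b+1)m\big).$$
The last step uses $\int_0^{z_0}(-\phi)=\lambda\kappa m^2$, $\phi'\ge p/2$ and $b\le m$. Together with (10), this proves (3).

*5) Balancing the customers.* Recall that $Q_1=Y+X$. By (3) and (4), $\delta\,\mathbb E|X|$ is as small as we wish when $c_\eta$ is small.

Suppose $\gamma=p/2$. Then $\phi(z)\le pz/2$, so (7) and (8) give $\mathbb EY\le1/(2\delta)+C/\epsilon$. Hence $\mathbb EQ_1<1/\delta$.

Suppose $\gamma=\sqrt p$. Then $\phi(z)\ge\sqrt p\,z-2m$. Put $U=\sqrt p\,Z-2m-Y$, and note that $U\le Z$. If $U>0$, then either the platform is refusing offers or $X<-b$. It refuses offers a fraction $\epsilon/\Lambda$ of the time. By Cauchy–Schwarz and (4),
$$\mathbb EU^+\le\frac C\delta\big(\epsilon+C_\eta\delta/\epsilon\big)^{1/2}.$$
Therefore
$$\delta\,\mathbb EQ_1\ge\sqrt\lambda-2\delta m-\delta\,\mathbb EU^+-\delta\,\mathbb E|X|,$$
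which exceeds $1$ for small $c_\eta$.

Some bias of the coin thus gives $\mathbb EQ_1=1/\delta$. Then $\mathbb EQ_0=\mathbb EZ-1/\delta=\alpha/\delta$, and (3) and (4) are preserved by mixing. ∎

### C. Change of Measure

For probability measures $\tilde{\mathbb P},\mathbb P$ and an event $\mathcal E$, the data-processing inequality for relative entropy gives
$$\tilde{\mathbb P}(\mathcal E)\ln\frac1{\mathbb P(\mathcal E)}\le \mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)+\ln2.\tag{11}$$
Multiplying the rate $a$ of a Poisson clock by $1+x$ for a time $s$ contributes $asx^2(1/2+O(x))$ to the relative entropy.

We will need the following consequence. For fixed $K\ge1$, if $\epsilon\le c_K$, $m\ge1/\epsilon$ and $s=m/\epsilon$, then
$$\mathbb P\big(R(0,s]\le s-Km\big)\ge e^{-C_K\epsilon m}.\tag{12}$$
To see this, change the rate of $R$ to $1-(K+2)\epsilon$. Since $s\le m^2$, Chebyshev's inequality gives the event probability at least $3/4$ under the new law. The relative entropy is at most $C_K\epsilon^2s=C_K\epsilon m$, and $\epsilon m\ge1$. Now apply (11).

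### D. Proof of Theorem 1

The assumptions imply $\delta/\epsilon\to0$, so eventually $T^*=\delta\epsilon^{-2}e^{-L}$.

*1) Upper bound.* Fix $\eta<1/2$, and take $b=0$ and $m=(1+2\eta)L/\epsilon$. Then $\delta m\to0$, so Lemma 3 applies. Since $(1-\eta)(1+2\eta)>1$, (4) gives $\mathbb EX^-\le T^*$ for large $L$. By (3),
$$\mathbb EX^+\le\mathbb EH+o(1)+(1+o(1))\kappa\delta m^2 .$$
Let $\eta\to0$.

*2) States that a feasible policy must avoid.* Take any feasible policy. Fix $\eta\in(0,1)$, and put
$$m=(1-\eta)L/\epsilon,\qquad g(\zeta)=1-\frac{(1+\zeta)^2}{4\lambda}.$$
We claim that for each fixed $\zeta\in[0,2\sqrt\lambda-1]$,
$$\mathbb P\big(Z\le\zeta m,\ Y\ge-(g(\zeta)-3\eta)m\big)=o(\delta m).\tag{13}$$

Set $\beta=(1+\zeta)/(2\lambda)$, $\theta=\epsilon/v(\beta)$ and $s=m/\theta$. Let $I(u)=(A+B-S)(0,u]$. Define $\mathcal E$ as the event that
$$(A-R)(0,s]\ge(g(\zeta)-\eta)m\qquad\text{and}\qquad\sup_{0\le u\le s}|I(u)+\zeta\theta u|\le\eta m/2 .$$

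On $(0,s]$, multiply the rates of $A,B,S,R$ respectively by
$$1+\theta(1-\beta),\qquad1-\theta\beta,\qquad1+\theta\beta,\qquad1-\theta .$$
Under the new law, the drifts of $A-R$ and $I$ are respectively
$$\theta(2-\beta)-\epsilon+o(\theta)=\theta g(\zeta)+o(\theta),\qquad \theta(1-2\lambda\beta)+o(\theta)=-\theta\zeta+o(\theta).$$
Their fluctuations are of order $\sqrt s=o(m)$, because $\theta m\to\infty$. Doob's inequality thus gives $\tilde{\mathbb P}(\mathcal E)\to1$.

The relative entropy is
$$(1+o(1))\frac{s\theta^2}2\big((1-\beta)^2+\alpha\beta^2+\lambda\beta^2+1\big)=(1+o(1))\,s\theta^2v(\beta)=(1+o(1))\,\epsilon m .$$
By (11), $\mathbb P(\mathcal E)\ge e^{-(1-\eta+o(1))L}$.

Suppose the state at time $0$ lies in the event in (13), and $\mathcal E$ occurs. Whatever the policy does,
$$Y(s)\ge Y(0)+(A-R)(0,s]\ge2\eta m,$$
$$Z(s)=\max\Big\{Z(0)+I(s),\ \sup_{0\le u\le s}\big(I(s)-I(u)\big)\Big\}\le\eta m.$$
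The event $\mathcal E$ is independent of the state at time $0$. By stationarity and Lemma 1, the probability in (13) is at most
$$\frac{T^*}{\eta m\,\mathbb P(\mathcal E)}=\frac{\delta}{\eta\epsilon^2m}\,e^{-\eta L+o(L)}=o(\delta m).$$

*3) Lower bound.* Fix a partition $0=\zeta_0<\dots<\zeta_n=2\sqrt\lambda-1$. Since $m\to\infty$ and $\delta m\to0$,
$$\mathbb P(\zeta_{i-1}m<Z\le\zeta_im)\sim\frac{\delta m}\lambda(\zeta_i-\zeta_{i-1}).$$
By (13), on all but a vanishing fraction of this event we have $Y<-(g(\zeta_i)-3\eta)m$. Hence, for every fixed $K$,
$$\mathbb E(Y^--K)^+\ge(1-o(1))\frac{\delta m^2}{\lambda}\sum_i(\zeta_i-\zeta_{i-1})\big(g(\zeta_i)-3\eta\big)^+ .$$
Refine the partition and let $\eta\to0$. The integral of $g$ over $[0,2\sqrt\lambda-1]$ is $\lambda\kappa$, and $X^+\ge Y^-$. Therefore
$$\mathbb E(X^+-K)^+\ge(1-o(1))\,\kappa\,\delta L^2/\epsilon^2 .\tag{14}$$

By passing to subsequences, we may assume that $\delta L^2/\epsilon^2$ either tends to infinity or is bounded. In the first case, (14) finishes the proof.

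In the second case $T^*\to0$, so $\mathbb P(X<0)\to0$. Since $\mathbb P(H=0)>0$, Lemma 2 gives $\mathbb P(\xi<0)\to0$. It follows that
$$\liminf\mathbb E\min(X^+,K)\ge\mathbb E\min(H,K).$$
Add this to (14) and let $K\to\infty$. ∎

### E. Proof of Theorem 2

*1) Lower bound.* Consider feasible policies along a subsequence on which $\mathbb EX^+$ has a finite limit $W$. By Lemma 1, the laws of $X$ are tight. So are the laws of $\xi$ in Lemma 2. Along a further subsequence, $X$ converges in law to $\xi_\infty+H$, with $\xi_\infty$ integer valued and independent of $H$. Fatou's lemma gives
$$\mathbb E(\xi_\infty+H)^-\le T^*,\qquad\mathbb E(\xi_\infty+H)^+\le W.$$

Every integer $j$ satisfies $\mathbb E(j+H)^+\ge w(\mathbb E(j+H)^-)$, with equality for $j\le0$. Since $w$ is convex and decreasing, Jensen's inequality gives $W\ge w(T^*)$.

*2) Upper bound.* Fix $b$, and apply Lemma 3 with $\eta=1/2$ and $m=1/\epsilon$. Then
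$$\mathbb EX^+\le w_b+o(1),\qquad \mathbb E(X+b)^-\to0,\qquad\mathbb P(X<-b)\to0.$$
By Lemma 2 and $\mathbb P(H=0)>0$, we have $\mathbb P(\xi<-b)\to0$. Using Lemma 2 again,
$$\mathbb EX^-=\mathbb E\min(X^-,b)+\mathbb E(X+b)^-\le t_b+o(1).$$

For any $T'\in(0,T^*)$, mix two consecutive values of $b$ so that the mean of $t_b$ is $T'$. The resulting policy is eventually feasible, and has $\mathbb EX^+\le w(T')+o(1)$. Let $T'\uparrow T^*$. ∎

### F. Proof of Proposition 1

The upper bound follows from (2).

For the lower bounds, let $W=\mathbb EX^+$, which we may assume finite. Put $m=\max\{W,1/\epsilon\}$ and $s=m/\epsilon$. Let $D$ be the number of online orders finished in $(0,s]$, so that $\mathbb ED=s$.

Under FCFS, the pair $(X(0),D)$ is independent of $R(0,s]$. Also $X(s)\le X(0)+R(0,s]-D$. By Lemma 1, Jensen's inequality conditional on $R(0,s]$, and (12),
$$T^*\ge\mathbb E\big(s-W-R(0,s]\big)^+\ge m\,\mathbb P\big(R(0,s]\le s-2m\big)\ge\epsilon^{-1}e^{-C\epsilon m}.$$
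If $W\le1/\epsilon$, this gives $T^*\ge e^{-C}/\epsilon$. Otherwise it gives $W\ge(C\epsilon)^{-1}\ln(1/(\epsilon T^*))$. Both claims follow. ∎

### G. Proof of Theorem 3

*1) Lower bounds.* Take a feasible policy with $W=\mathbb EX^+$. Let $m\ge1/\epsilon$ and $s=m/\epsilon$, so that $s\le m^2$. Put
$$Z^0=\sup_{0\le u\le s}(A+B-S)(u,s].$$
Then $Z(s)\le Z(0)+Z^0$.

Thinning $S$ to rate $\lambda$ can only increase $Z^0$, so Doob's inequality gives $\mathbb EZ^0\le Cm$ for every $\delta$. Also $\mathbb E|A(0,s]-s|\le m$. Hence, for some $K$ depending only on $\alpha$, the event $A(0,s]-Z^0\ge s-Km$ has probability at least $1/2$. It is independent of $R$. Applying (12) with $K+3$, we get
$$\mathbb P\big((A-R)(0,s]-Z^0\ge3m\big)\ge e^{-C_1\epsilon m}$$
for a constant $C_1$ depending only on $\alpha$.

If this event occurs and $Z(0)\le m$, $Y(0)\ge-m$, then $Y(s)-Z(s)\ge m$. Lemma 1 now gives
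$$T^*\ge m\,e^{-C_1\epsilon m}\,\mathbb P(Z\le m,\ Y\ge-m),\qquad W\ge m\,\mathbb P(Y<-m).$$
The two probabilities sum to at least $\mathbb P(Z\le m)\ge c\min\{1,\delta m\}$. Since $m\min\{1,\delta m\}\ge\Delta$, at least one of the following holds:
$$W\ge c\,m\min\{1,\delta m\},\qquad T^*\ge c\,\Delta\,e^{-C_1\epsilon m}.\tag{15}$$

With $m=1/\epsilon$, this gives $W+T^*\ge c\Delta$. If $L\ge L_0$ with $L_0$ large, take $m=L/(2C_1\epsilon)$ instead. The second alternative in (15) is then impossible, so
$$W\ge c\min\{L/\epsilon,\ \delta L^2/\epsilon^2\}.$$

It remains to obtain the additive $1$ in (5) and (6). If $\Delta\ge1$, it is absorbed by the other term. Otherwise $\delta<\epsilon^2$, and Lemmas 1 and 2 give
$$W+T^*\ge\mathbb P(X\ne0)\ge1-\max_k\mathbb P(H=k)-C\epsilon\ge c.$$
If also $L\ge L_0$, then $T^*\le e^{-L_0}$, so $W\ge c/2$ when $L_0$ is large.

*2) Upper bounds.* Let $L\ge L_0$, and put $\eta=1/2$, $b=0$ and $m=4L/\epsilon$.

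If $\delta m\le c_{1/2}$, where we may assume $c_{1/2}\le1$, then $\Delta=\delta/\epsilon^2$ and $\delta L^2/\epsilon^2\le L/\epsilon$. Lemma 3 gives
$$\mathbb EX^-\le C\Delta e^{-2L}\le T^*,\qquad \mathbb EX^+\le C\big(1+\delta L^2/\epsilon^2\big).$$

Otherwise $\epsilon/\delta\le CL$, and so
$$\ln\frac1{\epsilon T^*}=L+\big(\ln(\epsilon/\delta)\big)^+\le CL.$$
By (2), an FCFS policy with $d\le CL/\epsilon$ is feasible. In this case $L/\epsilon\le C\delta L^2/\epsilon^2$, so the upper bound in (6) holds again.

Finally, taking $L=L_0$ in (6) gives the upper bound in (5). ∎
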